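# NOISE DOES NOT SPLIT A MANIFOLD: A DIMENSION-FREE CONFIDENCE BOUND ON THE NUMBER OF CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A disconnected nearest-neighbor graph is commonly read as evidence of several clusters. We prove that this reading is valid under the manifold hypothesis, at every level of isotropic Gaussian noise and in every ambient dimension $D\ge2$. If the underlying set has $K$ connected components, then with high probability the union-$k$NN graph of $n$ noisy samples has at most $K$ components once $k\ge C\log n$. The constant depends only on the volume growth of the clean distribution. No condition is placed on reach, on the offset between components, or on the size of the noise relative to the fill distance. The same conclusion holds, with an absolute constant, for every mixture of $K$ spherical Gaussians. Both results survive the deletion of a number of points proportional to $k$, so they can validate partitions chosen from the data. The main tool is a dimension-free isoperimetric inequality for spherical shells.

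## 1 INTRODUCTION

A neighborhood graph can be wrong about clusters in two ways: it can join distinct components, or it can split a connected one. The paper *One Cluster or Two? A Manifold-Based Approach* (henceforth MBC; see also Kinger et al., 2026) analyzes the first error. It shows that bridging edges are governed by the ratio of the offset $\Delta$ to the fill distance $h$, and it proposes a bracket for the number of clusters whose coverage is checked empirically. To answer "two" with confidence, however, one must control the second error.

We therefore ask: *if the graph falls into $m$ pieces, must the source have at least $m$ components?* Without noise, a covering argument shows that it must. That argument extends to noise shorter than $h$, which is the regime of the MBC analysis. But noise of standard deviation $\sigma$ per coordinate makes squared distances fluctuate by about $\sigma^2\sqrt D$. Once this exceeds $h^2$, the neighbor lists are no longer small perturbations of the clean ones. Since $h\to0$, this eventually happens at every fixed noise level. Covering the noisy distribution instead costs a factor exponential in $D$ and does not control its tails.

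We answer the question at all noise levels. Our contributions are:

1. **No false clusters on noisy manifolds.** With $k$ of order $\log n$, the graph does not overcount components, uniformly in the noise level, ambient dimension and offset (Theorem 3.3).
2. **No false clusters in mixtures.** The same holds for mixtures of well-conditioned log-concave laws, whatever their number, weights, locations and scales (Theorem 3.6).
3. **A bracket with proved coverage.** The component count is a finite-sample lower confidence bound. It is exact above an explicit offset, even when the noise is far larger than $h$ (Corollary 4.1).

## 2 BACKGROUND

*Connectivity of neighborhood graphs.* Logarithmic $k$ connects a sample whose density is bounded above and below on a regular domain of fixed dimension (Brito et al., 1997; Balister et al., 2005). Arias-Castro (2011) treats samples from tubes around surfaces, again in fixed dimension. The cluster-tree guarantees of Chaudhuri et al. (2014) take $k\gtrsim D\log n$. Balakrishnan et al. (2013) remove the ambient dimension on manifolds and allow small bounded additive noise. Hu (2026) obtains dimension-uniform connectivity laws for fixed-radius graphs on spheres.

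*Gaussian noise.* Niyogi et al. (2011) recover homology, after a cleaning step, when $\sigma\sqrt D$ is small relative to the reach. Concentration arguments apply when noise shifts all squared distances by nearly the same amount (El Karoui, 2010). Beyond these regimes, noise can create structure: a mixture of $K$ spherical Gaussians may have more than $K$ modes (Edelsbrunner et al., 2013). We know of no earlier bound on the number of $k$NN components of a noisy manifold that is uniform in both $\sigma$ and $D$.

*Sources of the method.* We merge components by revealing the sample in rounds, as in work on network reliability (Alon, 1995; Censor-Hillel et al., 2017). Our shell inequality rests on Gaussian isoperimetry (Bakry & Ledoux, 1996). It can be viewed as a localized form of the fact that balls have bounded Gaussian surface area (Klivans et al., 2008).

## 3 GEOMETRIC CLUSTER-COUNT CRITERION

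Let $X_1,\dots,X_n\in\mathbb R^D$ and $1\le k<n$. Write $D_k(X_i)$ for the distance from $X_i$ to its $k$th nearest other sample. The *union-$k$NN graph* $G_k$ joins $i$ and $j$ when
$$\|X_i-X_j\|\le\max\{D_k(X_i),D_k(X_j)\}.$$
Let $\widehat K_k$ be its number of components. Throughout, $\delta\in(0,1)$ and balls $B(x,r)$ are closed.

**Definition 3.1** (Volume growth). A probability measure $\pi$ with support $\mathcal M$ is *$A$-doubling* if $\pi(B(y,2r))\le A\,\pi(B(y,r))$ for all $y\in\mathcal M$ and $r>0$.

*Remark 3.2.* This covers the MBC model. Suppose each component has weight at least $w_{\min}$ and satisfies $\underline c\,r^d\le\mu_i(B(y,r))\le\overline c\,r^d$ for $y\in\mathcal M_i$ and $r\le r_*$. Treating $4r\le r_*$ and $4r>r_*$ separately shows that the mixture is doubling with
$$A=\frac{4^d\max\{\overline c,\,r_*^{-d}\}}{\underline c\,w_{\min}}.$$
This does not involve $\Delta$ or $D$. Doubling also allows corners, self-intersections and some unbounded densities.

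### 3.1 NOISY MANIFOLDS

**Theorem 3.3** (Noise does not split a component). *For every $A\ge1$ there is a constant $C_A$ with the following property. Let $D\ge2$, and let $\pi$ be an $A$-doubling probability measure on $\mathbb R^D$ whose support has $K$ connected components. For any $\sigma\ge0$, observe*
$$X_i=Y_i+\sigma\xi_i,\qquad Y_i\sim\pi,\quad \xi_i\sim N(0,I_D),$$
*with all variables independent. If $k\ge C_A\log(n/\delta)$, then with probability at least $1-\delta$:*

*(i) $G_k$ has at most $K$ components;*

*(ii) this remains true after deleting any set of at most $k/C_A$ vertices.*

*Remark 3.4* (On the hypotheses). The order $\log n$ is optimal, since a smaller multiple of $\log n$ fails to connect a noiseless square (Balister et al., 2005). Some growth condition is needed, as two distant balls joined by a segment of mass $o(1/n)$ show. Sub-Gaussian tails alone would not suffice, because two-valued noise turns one point into two clusters.

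**Proof sketch.** We call a set a *trap* if population neighborhoods rarely cross its boundary in either direction. A sampling argument shows that the graph has no more components than the largest number of disjoint traps.

Next, every trap contains more than half of some noise cloud $N(y,\sigma^2I)$. To see this, take a point of the trap where the shell between two neighborhood radii is nearly thinnest. The trap has a boundary layer of comparable thickness everywhere. If it held at most half of each cloud, the shell inequality would give this layer too much mass.

Finally, volume growth lets us move the captured cloud along $\mathcal M$. Each trap thus captures a whole component, and disjoint traps capture different components. Full proofs are in Appendices A.2–A.4.

### 3.2 EXTENDING THE CRITERION TO MIXTURES

The first two steps need neither volume growth nor a common noise level.

**Definition 3.5.** A law with density $e^{-V}$, $V\in C^2(\mathbb R^D)$, is *$\kappa$-conditioned* if $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$ for some $\alpha>0$.

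For a Gaussian, one can take $\kappa$ to be the condition number of the covariance.

**Theorem 3.6** (Mixtures). *There is an absolute constant $C$ with the following property. Draw $n$ independent samples from any mixture of $K$ laws on $\mathbb R^D$, each $\kappa$-conditioned with its own $\alpha$. If $k\ge C\sqrt\kappa\log(n/\delta)$, then with probability at least $1-\delta$ the graph $G_k$ has at most $K$ components, even after deleting any set of at most $k/(C\sqrt\kappa)$ vertices.*

The requirement on $k$ does not depend on $K$. The mixture components may overlap, be nested, or differ in weight and scale by any factor.

## 4 CERTIFIED CLUSTERING AND THE BRACKET

Theorem 3.3 makes $\widehat K_k$ a lower confidence bound for $K$, and computing it does not require $\sigma$.

Part (ii) also validates partitions selected from the same data. Suppose an algorithm returns $m$ groups, each with more than $k/C_A$ points, and at most $k/C_A$ edges of $G_k$ run between groups. Deleting one endpoint of each such edge leaves at least $m$ components. The conclusion $K\ge m$ is therefore correct, simultaneously for all such partitions, with probability at least $1-\delta$.

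**Uncertainty bracket.** Let $K(t)$ be the number of connected classes of $\mathcal M$ when points at distance at most $t$ are linked. For $k\le n/4$, let $h_k$ be the least radius such that $\pi(B(y,h_k))\ge4k/n$ for all $y\in\mathcal M$. In the MBC model with $k\asymp\log n$, this has the order of the fill distance.

**Corollary 4.1.** *In the setting of Theorem 3.3, let $k\le n/4$, $L=\log(n/\delta)$ and*
$$\Delta_*=2h_k+C\sigma\big((DL)^{1/4}+\sqrt L\big),$$
*where $C$ is a large absolute constant. With probability at least $1-2\delta$,*
$$K(\Delta_*)\le\widehat K_k\le K.$$
*If the offset between components exceeds $\Delta_*$, then on the same event the components of $G_k$ are exactly the true clusters.*

*Remark 4.2.* Without an offset assumption, $K$ has no useful upper confidence bound, an instance of one-sided inference (Donoho, 1988). Indeed, the uniform law on $m$ equally spaced collinear points is $4$-doubling. For $\sigma>0$, its noisy samples converge in total variation to those of a single point as the spacing shrinks.

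## 5 DISCUSSION

The two errors of a neighborhood graph behave differently. Fusion depends on the offset, the sampling density, the noise and the dimension. Splitting is controlled by intrinsic volume growth alone. Adding Gaussian noise or pure-noise coordinates can thus reduce the power of the graph test, but it does not invalidate the test.

**Limitations.** The constants are large and not optimized, and $C_A$ grows with intrinsic dimension. In particular, we do not certify the MBC default $k=\lceil\log(4n/\delta)\rceil$. The results concern the union graph, and gated or mutual graphs can discard far more edges than part (ii) allows. Theorem 3.3 assumes one isotropic noise level. We do not know whether the factor $\sqrt\kappa$ in Theorem 3.6 is necessary.

## 6 CONCLUSION

For a doubling distribution observed in isotropic Gaussian noise, a disconnected $k$NN graph with $k\ge C_A\log(n/\delta)$ certifies a disconnected source at level $\delta$. The guarantee is the same at every noise level and in every ambient dimension $D\ge2$.

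## REFERENCES

- *One Cluster or Two? A Manifold-Based Approach.* Manuscript.
- Alon (1995). A note on network reliability. In *Discrete Probability and Algorithms*.
- Arias-Castro (2011). Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Trans. Inf. Theory*.
- Bakry & Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*
- Balakrishnan, Narayanan, Rinaldo, Singh & Wasserman (2013). Cluster trees on manifolds. *NeurIPS*.
- Balister, Bollobás, Sarkar & Walters (2005). Connectivity of random k-nearest-neighbour graphs. *Adv. Appl. Probab.*
- Brito, Chávez, Quiroz & Yukich (1997). Connectivity of the mutual k-nearest-neighbor graph in clustering and outlier detection. *Statist. Probab. Lett.*
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
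- Censor-Hillel, Ghaffari, Giakkoupis, Haeupler & Kuhn (2017). Tight bounds on vertex connectivity under sampling. *ACM Trans. Algorithms*.
- Chaudhuri, Dasgupta, Kpotufe & von Luxburg (2014). Consistent procedures for cluster tree estimation and pruning. *IEEE Trans. Inf. Theory*.
- Donoho (1988). One-sided inference about functionals of a density. *Ann. Statist.*
- Edelsbrunner, Fasy & Rote (2013). Add isotropic Gaussian kernels at own risk. *Discrete Comput. Geom.*
- El Karoui (2010). On information plus noise kernel random matrices. *Ann. Statist.*
- Hsu, Kakade & Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*
- Hu (2026). Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs. arXiv:2611.30377.
- Kinger, Dyballa & Zucker (2026). Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892.
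- Klivans, O'Donnell & Servedio (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.
- Niyogi, Smale & Weinberger (2011). A topological view of unsupervised learning from noisy data. *SIAM J. Comput.*
- Siegel (1979). The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity. *Biometrika*.

# A APPENDIX

## A.1 GEOMETRIC PRELIMINARIES

Write $E^s$ for the open $s$-neighborhood of a set $E$, $\gamma_y=N(y,I_D)$, and $\Phi$ for the standard normal distribution function. Besides Chernoff bounds and Dudley's entropy bound, we use two known facts.

**(F1) Isoperimetry** (Bakry & Ledoux, 1996; Caffarelli, 2000). Suppose $\nu$ has density $e^{-V}$ on a convex set and $V(z)-\alpha\|z\|^2/2$ is convex. Then for Borel $E$,
$$\Phi^{-1}(\nu(E^s))\ge\Phi^{-1}(\nu(E))+s\sqrt\alpha .$$
Also, $\Phi'(\Phi^{-1}(a))\ge c\,a\sqrt{\log(e/a)}$ for $0<a\le3/4$.

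**(F2) Noncentral chi-square laws** (Siegel, 1979). For $\lambda\ge0$ there is a variable $Z_\lambda\ge0$ with mean $\lambda$ and $\mathbb Ee^{-sZ_\lambda}=e^{-\lambda s/(1+2s)}$. With independent summands and $\xi\sim\gamma_0$,
$$Z_{\lambda+\lambda'}\overset d=Z_\lambda+Z_{\lambda'},\qquad \|x+\xi\|^2\overset d=\chi^2_D+Z_{\|x\|^2}.$$
For $D\ge2$, the density of $\chi_D^2$ is at most $C/\sqrt D$.

**Population neighborhoods.** Let the sampling law $\mu$ have a positive density, and fix
$$p=\frac{k}{2n},\qquad 0<q\le \frac p2,\qquad 0<\eta\le\frac14 .$$
Let $B_a(x)$ be the ball centered at $x$ with $\mu$-mass $a$, and let $r_a(x)$ be its radius. Write $x\approx x'$ if $\mu(B_p(x)\cap B_p(x'))\ge q$.

**Definition A.1** (Trap). For a Borel set $S$, put
$$\partial S=\{x\notin S:\mu(B_p(x)\cap S)\ge q/2\}.$$
A nonempty $S$ is a *trap* if $\mu(\partial S)\le\eta q$ and $\mu(B_p(x)\setminus S)<q/2$ for every $x\in S$.

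We use three observations.

- **(O1)** If $S$ is a trap, $x\in S$ and $x\approx x'$, then $x'\in S\cup\partial S$.
- **(O2)** If $S,S'$ are disjoint traps, then $S'\cap\partial S=\emptyset$.
- **(O3)** If $\mu(B(x,r_q(x)+2\varepsilon))\le p$ and $\|x-x'\|\le\varepsilon$, then $x\approx x'$.

The first two follow from the definition. For the third, note that
$$B_q(x)\subset B(x',r_q(x)+\varepsilon)\subset B(x,r_q(x)+2\varepsilon).$$
The middle ball has mass at most $p$, so it lies in $B_p(x')$.

## A.2 FROM TRAPS TO GRAPH COMPONENTS

**Proposition A.2.** *Suppose there are no $K+1$ pairwise disjoint traps, and put $T=\eta nq$. With probability at least $1-10ne^{-T/400}$, deleting any set of at most $T/400$ vertices from $G_k$ leaves at most $K$ components.*

*Proof.* Let $H_m$ be the graph on $m\ge2$ independent samples that joins $x,x'$ when $x'\in B_p(x)$ or $x\in B_p(x')$. We first show that
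$$\Pr(H_m\text{ has more than }K\text{ components})\le3m\,e^{-\eta mq/50}.\tag{1}$$

*Rounds.* Call the first $\lceil m/2\rceil$ samples *reference points*. Add an auxiliary edge from each later sample to its nearest reference point, breaking ties by index. Every component of the enlarged graph contains a reference point, so new samples never increase the number of components. Reveal the later samples in rounds of $2b$ points, where $b=\lceil1/(\eta q)\rceil$.

At the start of a round, fix a component $\mathcal C$. Let $\Omega$ be the set of points of $\mathbb R^D$ whose nearest reference point lies in $\mathcal C$. Define
$$\Lambda=\{x\in\Omega:\mu(B_p(x)\setminus\Omega)\ge q/4\}\cup\{x\notin\Omega:\mu(B_p(x)\cap\Omega)\ge q/4\}.$$

Suppose that $\mu(\Lambda)\ge\eta q$, or that $\Lambda$ contains a reference point of $\mathcal C$. After $b$ new samples, some vertex $x$ lies in $\Lambda$ with probability at least $1-1/e$. Given this, with probability at least $1-1/e$ one of the next $b$ samples falls in $B_p(x)$ on the other side of the partition $(\Omega,\Omega^c)$. So $\mathcal C$ merges with another component with probability at least $1/3$.

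Otherwise $S=\Omega\setminus\Lambda$ is a trap. It contains a reference point, it satisfies $\partial S\subset\Lambda$, and $\mu(B_p(x)\setminus S)<q/4+\eta q\le q/2$ for $x\in S$. Different components give disjoint traps, so this case occurs for at most $K$ components.

*Contraction.* Let $N$ be the positive part of the number of components minus $K$. Choose $N$ components of the first kind. If $j$ of them take part in merges, the count falls by at least $j/2$. Each round therefore multiplies $\mathbb EN$ by at most $5/6$. There are at least $\frac2{15}\eta mq-1$ complete rounds, so at the end $\Pr(N\ge1)\le2me^{-\eta mq/50}$.

All auxiliary edges belong to $H_m$ unless the ball $B_p(X_i)$ of some later sample contains no reference point. This has probability at most $me^{-mp/2}$, which proves (1).

*Deleting vertices.* Note that $T\le k/16$. We may assume $10ne^{-T/400}<1$, so that $n\ge8$ and $n2^{-k/16}\le1/2$.

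The number of other samples in $B_p(X_i)$ is binomial with mean in $[k/4,k/2]$. Except with probability $2ne^{-k/32}$, all these counts lie in $[k/8,k]$. On this event, $H_n\subset G_k$ and $H_n$ has minimum degree at least $k/8$.

Suppose in addition that $G_k-W$ has more than $K$ components for some $W$ with $|W|\le T/400$. Then so does $H_n-W$, and each of its components has at least $k/16$ vertices. Retain each sample independently with probability $1/2$. With conditional probability at least $2^{-|W|-1}$, we discard all of $W$ and retain a vertex of every component of $H_n-W$. The retained graph then has more than $K$ components.

Unconditionally, the retained graph is $H_m$ with $m\sim\mathrm{Bin}(n,1/2)$, and $\Pr(m<n/4)\le e^{-n/16}$. By (1), the total failure probability is at most
$$2ne^{-k/32}+2^{T/400+1}\big(e^{-n/16}+3ne^{-T/200}\big)\le10ne^{-T/400}.\qquad\square$$

## A.3 SHELL ISOPERIMETRY AND THE MIXTURE THEOREM

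Constants in this section are absolute. A *shell of width $w$* is a set $B(x,t+w)\setminus B(x,t)$, with arbitrary center and radius.

**Lemma A.3** (Radial score). *Let $\nu$ have density $e^{-V}$ with $\nabla^2V\preceq\beta I$. Fix $x$, write $z=x+\rho\omega$ with $\|\omega\|=1$, and put*
$$\psi(z)=\langle\nabla V(z),\omega\rangle-\frac{D-1}{\rho}.$$
*Then $\nu\big(\psi>\sqrt\beta\,(2\tau+1)\big)\le2e^{-\tau^2/2}$ for all $\tau\ge0$.*

*Proof.* Rescale so that $\beta=1$. Then
$$V(z-v)\le V(z)-\langle v,\nabla V(z)\rangle+\|v\|^2/2.\tag{2}$$
Since $e^{-V(z-v)}$ integrates to one, we get the standard bound $\mathbb E_\nu e^{\langle v,\nabla V\rangle}\le e^{\|v\|^2/2}$. As in Hsu et al. (2012), averaging over $v\sim N(0,sI)$ with $s<1$ gives $\mathbb E_\nu e^{s\|\nabla V\|^2/2}\le(1-s)^{-D/2}$. The chi-square Chernoff bound now yields
$$\nu\big(\|\nabla V\|>\sqrt D+\tau\big)\le e^{-\tau^2/2}.\tag{3}$$
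We always have $\psi\le\|\nabla V\|$, so (3) proves the lemma for $\tau\ge\sqrt D$.

Let $\tau<\sqrt D$. On $\{\rho\le\sqrt D\}$ we have $\psi\le\|\nabla V\|-\sqrt D+1$, so this region contributes at most $e^{-\tau^2/2}$.

For the other region, put $s=\tau/2$. Shifting the radial variable by $s$ in polar coordinates and using (2) gives
$$1\ge\mathbb E_\nu\Big[\mathbf 1_{\rho>s}\,(1-s/\rho)^{D-1}e^{s\langle\nabla V,\omega\rangle-s^2/2}\Big].$$
For $\rho>\sqrt D\ge2s$ we have $(D-1)\log(1-s/\rho)\ge-(D-1)s/\rho-s^2$. Hence $\mathbb E_\nu[\mathbf 1_{\rho>\sqrt D}\,e^{s\psi}]\le e^{3s^2/2}$. By Markov's inequality,
$$\nu(\rho>\sqrt D,\ \psi>2\tau)\le e^{-\tau^2+3\tau^2/8}\le e^{-\tau^2/2}.\qquad\square$$

**Lemma A.4** (Shell inequality). *Let $\nu$ be $\kappa$-conditioned with parameter $\alpha$, and let $\Sigma$ be a shell of width $w$. Then $\nu(\Sigma)\le Cw\sqrt{\kappa\alpha}$. Moreover, if $\nu(S)\le1/2$ and $0<\varepsilon\le w$, then*
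$$\nu(S\cap\Sigma)\le C\sqrt\kappa\;\frac w\varepsilon\;\nu(S^\varepsilon\setminus S).$$

*Proof.* Use polar coordinates at the center $x$ of the shell. On each ray put $\varphi(\rho)=\rho^{D-1}e^{-V(x+\rho\omega)}$, so that $\varphi'=-\psi\varphi$. For Lipschitz $f:\mathbb R^D\to[0,1]$ and $t>0$,
$$(f\varphi)(t)=-\int_t^\infty(f\varphi)'\,d\rho\le\int_0^\infty\big(|\partial_\rho f|+f\psi_+\big)\varphi\,d\rho .$$
Integrating over directions and over the radii of the shell gives
$$\int_\Sigma f\,d\nu\le w\int\big(\|\nabla f\|+f\psi_+\big)\,d\nu.\tag{4}$$
For a set $E$ of mass $a$, Lemma A.3 gives
$$\int_E\psi_+\,d\nu\le\int_0^\infty\min\{a,\nu(\psi>u)\}\,du\le C\sqrt{\kappa\alpha}\;a\sqrt{\log(e/a)}.\tag{5}$$
Taking $f=1$ proves the first claim.

For the second claim, if $\nu(S^\varepsilon)>3/4$ then $\nu(S^\varepsilon\setminus S)\ge1/4\ge\nu(S)/2$, and we are done. Otherwise take
$$f=\big(1-\operatorname{dist}(\cdot,S)/\varepsilon\big)_+=\frac1\varepsilon\int_0^\varepsilon\mathbf 1_{S^s}\,ds .$$
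Then $f=1$ on $S$ and $\int\|\nabla f\|\,d\nu\le\nu(S^\varepsilon\setminus S)/\varepsilon$.

The function $a(s)=\nu(S^s)$ is nondecreasing. By (F1), it satisfies $a'\ge c\sqrt\alpha\,a\sqrt{\log(e/a)}$ almost everywhere on $(0,\varepsilon)$. Together with (5), this gives
$$\int f\psi_+\,d\nu\le\frac{C\sqrt\kappa}{\varepsilon}\int_0^\varepsilon a'(s)\,ds\le\frac{C\sqrt\kappa}{\varepsilon}\,\nu(S^\varepsilon\setminus S).$$
Substituting both bounds in (4) completes the proof. $\square$

**Lemma A.5** (Every trap captures a cloud). *Let $\mu=\int\nu_y\,d\pi(y)$, where each $\nu_y$ is $\kappa$-conditioned and $\sup_y\alpha_y<\infty$. There is an absolute $c_0\in(0,1/4]$ such that, if $\eta\le c_0/\sqrt\kappa$, every trap $S$ has $\nu_y(S)>1/2$ for some $y$.*

*Proof.* Put $w(x)=r_{2q}(x)-r_q(x)$ and $w_0=\inf_{x\in S}w(x)$. Every shell $B_{2q}(x)\setminus B_q(x)$ has mass $q$, so $w_0>0$ by the first claim of Lemma A.4.

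Let $\varepsilon=w_0/2$. Since $2q\le p$, observations (O3) and (O1) give $S^\varepsilon\setminus S\subset\partial S$.

Choose $x_0\in S$ with $w(x_0)\le2w_0$, and let $\Sigma=B_{2q}(x_0)\setminus B_q(x_0)$. Since $S$ is a trap, $\mu(S\cap\Sigma)\ge q/2$. If $\nu_y(S)\le1/2$ for all $y$, then integrating Lemma A.4 against $\pi$ gives
$$q/2\le4C\sqrt\kappa\,\mu(\partial S)\le4Cc_0\,q.$$
This is false when $c_0$ is small. $\square$

**Proof of Theorem 3.6.** Take $q=p/2$ and $\eta=c_0/\sqrt\kappa$. Each trap holds more than half of one of the $K$ laws, so at most $K$ traps are pairwise disjoint. Apply Proposition A.2 with $T=c_0k/(4\sqrt\kappa)$. $\square$

## A.4 PROOF OF THE NOISY-MANIFOLD THEOREM

We first treat $\sigma>0$, and rescale so that $\sigma=1$. Thus $\mu=\int_{\mathcal M}\gamma_y\,d\pi(y)$. Write $v(y,r)=\pi(B(y,r))$. In this section $C$ and $c$ depend only on $A$.

### A.4.1 TYPICAL NOISE

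**Lemma A.6.** *There is $R=R(A)$ such that, for every $y\in\mathcal M$, the convex set*
$$Q_y=\Big\{\xi:\ \|\xi\|\le10\sqrt D,\quad|\langle\xi,z-y\rangle|\le\tfrac14\|z-y\|^2+R\ \text{ for all }z\in\mathcal M\Big\}$$
*has $\gamma_0(Q_y)\ge0.98$.*

*Proof.* By doubling, for $s\le r$ an $s$-separated subset of $\mathcal M\cap B(y,r)$ has at most $C(r/s)^{\log_2A}$ points. Dudley's entropy bound therefore gives
$$\mathbb E\sup_{z\in\mathcal M\cap B(y,r)}|\langle\xi,z-y\rangle|\le Cr.$$
At $r=2^j$, the supremum exceeds $4^j/16$ with probability at most $16C2^{-j}$. Choose $j_0$ so that these probabilities sum to at most $0.01$ over $j\ge j_0$, and put $R=4^{j_0}/16$. Outside these events, the second condition holds for every $z$. The norm condition fails with probability at most $0.01$. $\square$

### A.4.2 COMPARING NOISY BALLS

**Lemma A.7.** *Let $y\in\mathcal M$, $\xi\in Q_y$, $x=y+\xi$, $b\ge1$ and $t\ge0$.*

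*(a) If $0\le g\le b^2$, then*
$$\mu\big(B(x,\sqrt{t^2+g})\big)\le C\mu(B(x,t))+Cv(y,b)\min\{1,g/\sqrt D\}.$$

*(b) Let $y'\in\mathcal M$ with $0<\|y'-y\|\le b$, and put $\omega=(y'-y)/\|y'-y\|$ and $x'=y'+\xi$. If $\xi\in Q_{y'}$ and $|\langle\xi,\omega\rangle|\le3$, then each of $B(x,t)$ and $B(x',t)$ has mass at most*
$$C\mu\big(B(x,t)\cap B(x',t)\big)+Cv(y,b)\min\{1,b^2/\sqrt D\}.$$

*Proof.* Put $\lambda_0=(\|\xi\|^2-2R)_+$ and $\lambda(z)=\|x-z\|^2-\lambda_0$. For $z\in\mathcal M$, the definition of $Q_y$ gives $\lambda(z)\ge0$ and
$$\tfrac12\|z-y\|^2-2R\le\lambda(z)\le\tfrac32\|z-y\|^2+4R.$$
Let $Y\sim\pi$, and given $Y$ let $Z$ have the law of $Z_{\lambda(Y)}$. Let $U\overset d=\chi_D^2+Z_{\lambda_0}$ be independent of $(Y,Z)$. By (F2), for $X\sim\mu$,
$$\|X-x\|^2\overset d=U+Z,$$
and $U$ has density at most $C/\sqrt D$.

Define
$$F(s)=\Pr(Z\le s),\qquad F_-(s)=\Pr\big(Z+(\|Y-y\|+5b)^2\le s\big),\qquad a=16R+100b^2 .$$
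The Laplace transform in (F2) gives $\Pr(Z_\lambda\le s)\le e^{1-\lambda/(s+2)}$. Summing over dyadic annuli and using doubling, we obtain
$$F(s)\le e^{1+R}\int e^{-\|z-y\|^2/(6s)}\,d\pi(z)\le Cv(y,\sqrt s)\qquad(s\ge1).\tag{6}$$
If $s\ge a$ and $\|z-y\|^2\le s/10$, then $2\lambda(z)+(\|z-y\|+5b)^2\le s$. Also $\Pr(Z_\lambda\le2\lambda)\ge1/2$. Hence
$$F(s)\ge F_-(s)\ge\tfrac12v\big(y,\sqrt{s/10}\big)\ge c\,v(y,\sqrt s)\qquad(s\ge a).\tag{7}$$

*(a)* We bound $\Pr(U+Z\le t^2+g)$. When $U\le t^2-a$, we have $g\le t^2-U$. Then (6), (7) and doubling give $F(t^2+g-U)\le CF(t^2-U)$. This part contributes at most $C\mu(B(x,t))$.

On the remaining part, $Z\le a+g\le2a$. Moreover, either $U+Z\le t^2$, or $U$ lies in the interval $(t^2-Z,\,t^2-Z+g]$. By independence, this part contributes at most
$$\mu(B(x,t))+F(2a)\min\{1,Cg/\sqrt D\}.$$
Finally, $F(2a)\le Cv(y,b)$ by (6) and doubling.

*(b)* Put $\Psi=\mathbb E\big[v(y,\sqrt{t^2-U})\,;\ U\le t^2-a\big]$. Splitting at $U=t^2-a$ and using (6) gives
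$$\mu(B(x,t))\le C\Psi+Cv(y,b)\min\{1,b^2/\sqrt D\}.$$
The same bound holds for $x'$, because the law of $U$ depends only on $\|\xi\|$ and $v(y',r)\le Av(y,r)$ for $r\ge b$.

For the intersection, fix $z\in\mathcal M$ and let $\xi'\sim\gamma_0$. With probability above $1/2$ we have $|\langle\xi',\omega\rangle|\le1$. In that case, the $\omega$-coordinates of $z+\xi'-x$ and $z+\xi'-x'$ are at most $\|z-y\|+5b$ in absolute value. These two vectors have the same component orthogonal to $\omega$. That component is independent of $\langle\xi',\omega\rangle$ and has length at most $\|z+\xi'-x\|$. Therefore
$$\gamma_z\big(B(x,t)\cap B(x',t)\big)\ge\tfrac12\Pr\big(\|z+\xi'-x\|^2+(\|z-y\|+5b)^2\le t^2\big).$$
Integrating over $z\sim\pi$ and using (7), the intersection has $\mu$-mass at least $\frac12\mathbb EF_-(t^2-U)\ge c\Psi$. $\square$

### A.4.3 MOVING A CLOUD ALONG THE MANIFOLD

For $y\in\mathcal M$, define a resolution and a thickness by
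$$\ell(y)=\min\big\{\ell\ge1:\ v(y,\ell)\min\{1,\ell^2/\sqrt D\}\ge2q\big\},\qquad\theta(y)=\frac q{v(y,\ell(y))}.$$
The minimum exists by right-continuity. The function $\ell$ is $1$-Lipschitz, because $B(y,r)\subset B(y',r+\|y-y'\|)$. Writing $\ell=\ell(y)$, we have
$$\theta(y)\le\tfrac12\min\{1,\ell^2/\sqrt D\}.\tag{8}$$
If $\ell>2$, then $\ell/2$ is not admissible in the definition. Doubling then gives
$$v(y,\ell)\min\{1,\ell^2/\sqrt D\}\le8Aq.\tag{9}$$

**Lemma A.8.** *There are $C_0=C_0(A)\ge2$ and an absolute $c_1\in(0,0.05]$ such that, with $q=p/C_0$, the following hold for every trap $S$ and all $y,y'\in\mathcal M$.*

*(i) If $0.1\le\gamma_y(S)\le0.9$, then $\gamma_y(\partial S)\ge c_1\theta(y)$.*

*(ii) If $\|y-y'\|\le\ell(y)/20$, then $\gamma_{y'}(S\cup\partial S)\ge\gamma_y(S)-0.05$.*

*Proof.* Write $\ell=\ell(y)$ and $\theta=\theta(y)$.

*(i)* Let $x\in y+Q_y$ and $t=r_q(x)$. The ball $B(x,12\sqrt D+\ell)$ contains $z+\xi'$ whenever $\|z-y\|\le\ell$ and $\|\xi'\|\le2\sqrt D$. Its mass is therefore at least $\frac34v(y,\ell)\ge q$, so $t\le12\sqrt D+\ell$. By (8),
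$$g:=(t+2\theta)^2-t^2\le48\theta\sqrt D+6\theta\ell\le27\ell^2 .$$
Apply Lemma A.7(a) with $b=6\ell$. If $\ell>2$, its last term is at most $Cq$ by (9). If $\ell\le2$, then $g\le60\theta\sqrt D$, so that term is at most $C\theta\,v(y,\ell)=Cq$. Thus $\mu(B(x,t+2\theta))\le Cq\le p$ when $C_0$ is large.

By (O3) and (O1), the $\theta$-neighborhood of $E=S\cap(y+Q_y)$ lies in $S\cup\partial S$. Let $\nu$ be $\gamma_y$ conditioned on the convex set $y+Q_y$. Then $0.08\le\nu(E)\le0.92$. Since $\theta\le1$, (F1) bounds $\nu(E^\theta\setminus E)$ below by an absolute constant times $\theta$. Points of $E^\theta\setminus E$ that lie in $y+Q_y$ are outside $S$, so they belong to $\partial S$. This proves (i).

*(ii)* Assume $y'\ne y$. If $\ell\le2$, then $\|y-y'\|\le0.1$. The total variation distance between $\gamma_y$ and $\gamma_{y'}$ is then at most $0.04$, and the claim follows.

Let $\ell>2$. The hypotheses of Lemma A.7(b), with $b=\ell$, hold for a set of $\xi$ of probability at least $0.95$. For such $\xi$, choose $t$ so that $B(y+\xi,t)\cap B(y'+\xi,t)$ has mass exactly $q$. By Lemma A.7(b) and (9), both balls have mass at most $Cq\le p$ when $C_0$ is large. Hence $y+\xi\approx y'+\xi$, and (O1) gives the claim. $\square$

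### A.4.4 COUNTING TRAPS

**Proof of Theorem 3.3.** Take $q=p/C_0$ and $\eta=\min\{c_0,\,c_1/(2A^8)\}$, and fix a trap $S$.

Call $y\in\mathcal M$ *settled* if $\gamma_y(\partial S)<c_1\theta(y)$. By Lemma A.8(i), a settled point is either *inside*, meaning $\gamma_y(S)>0.9$, or *outside*, meaning $\gamma_y(S)<0.1$. An outside point has $\gamma_y(S\cup\partial S)<0.15$.

*Every ball $B(y,\ell(y)/100)$ with $y\in\mathcal M$ contains a settled point.* For $z\in\mathcal M$ in this ball,
$$v(z,\ell(z))\le v(y,2\ell(y))\le A^8\,v(y,\ell(y)/100).$$
If no such $z$ were settled, integrating $\gamma_z(\partial S)\ge c_1\theta(z)$ over the ball would give $\mu(\partial S)\ge c_1q/A^8>\eta q$. This contradicts the definition of a trap.

*The type is constant on components.* Let $\mathcal M_{\rm in}$ be the set of $y\in\mathcal M$ at distance less than $\ell(y)/50$ from an inside point, and define $\mathcal M_{\rm out}$ likewise. These sets are relatively open and cover $\mathcal M$.

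Suppose $y$ belonged to both. Then there would be an inside point $y_1$ and an outside point $y_2$ with
$$\|y_1-y_2\|<\ell(y)/25\le\ell(y_1)/20 .$$
Lemma A.8(ii) would give $\gamma_{y_2}(S\cup\partial S)>0.85$, a contradiction. So each connected component of $\mathcal M$ lies in exactly one of the two sets. We say that $S$ *captures* the components in $\mathcal M_{\rm in}$.

*Every trap captures a component.* Lemma A.5 gives $y\in\mathcal M$ with $\gamma_y(S)>1/2$. By Lemma A.8(ii), every $y'\in\mathcal M$ within $\ell(y)/50$ of $y$ has $\gamma_{y'}(S\cup\partial S)>0.45$. No such point is outside, so $y\in\mathcal M_{\rm in}$.

*Disjoint traps capture different components.* Suppose disjoint traps $S,S'$ both capture the component containing $y$. As above, there are $y_1,y_2$ with $\gamma_{y_1}(S)>0.9$, $\gamma_{y_2}(S')>0.9$ and $\|y_1-y_2\|\le\ell(y_1)/20$. Lemma A.8(ii) gives $\gamma_{y_2}(S\cup\partial S)>0.85$. This is impossible, since $S'$ is disjoint from $S\cup\partial S$ by (O2).

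Hence at most $K$ traps are pairwise disjoint. Proposition A.2 applies with $T=\eta k/(2C_0)$. Since $\eta$ and $C_0$ depend only on $A$, this proves the theorem for $\sigma>0$.

For $\sigma=0$, note that the non-edges of $G_k$ are defined by strict inequalities between continuous functions of the sample. For fixed $(Y_i,\xi_i)_{i\le n}$, the noisy graph is therefore a subgraph of the clean graph for all small $\sigma>0$. So failure at $\sigma=0$ implies failure at all small $\sigma$, and Fatou's lemma bounds its probability by $\delta$. $\square$

## A.5 PROOF OF THE BRACKET

**Proof of Corollary 4.1.** Theorem 3.3 gives $\widehat K_k\le K$ except with probability $\delta$.

Put $d_{ij}=\|Y_i-Y_j\|$. By Gaussian and chi-square tail bounds, except with probability $\delta/2$, all pairs satisfy
$$|\langle Y_i-Y_j,\xi_i-\xi_j\rangle|\le Cd_{ij}\sqrt L,\qquad\big|\|\xi_i-\xi_j\|^2-2D\big|\le C(\sqrt{DL}+L).$$
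With $\mathcal E=C'\sigma^2(\sqrt{DL}+L)$ for an absolute $C'$, it follows that
$$\tfrac12d_{ij}^2-\mathcal E\le\|X_i-X_j\|^2-2\sigma^2D\le\tfrac32d_{ij}^2+\mathcal E .$$

Except with probability $ne^{-k/4}$, every $Y_i$ has at least $k$ other clean samples within distance $h_k$. Then $D_k(X_i)^2\le2\sigma^2D+\frac32h_k^2+\mathcal E$ for all $i$. Every edge of $G_k$ therefore satisfies
$$d_{ij}^2\le3h_k^2+4\mathcal E\le\Delta_*^2 .$$
So no edge joins two of the $K(\Delta_*)$ classes.

Each class contains a set $\mathcal M\cap B(y,h_k)$ and thus has mass at least $4k/n$. All classes are sampled except with probability $ne^{-4k}$. When $C_A$ is large, the last two error probabilities sum to at most $\delta/2$. This proves $\widehat K_k\ge K(\Delta_*)$.

If the offset exceeds $\Delta_*$, the classes are the $K$ components of $\mathcal M$. Each is sampled, no edge joins two of them, and $\widehat K_k\le K$. The graph components are therefore exactly the true clusters. $\square$
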